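# QMC Sampling from Empirical Datasets on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether the recursive bisection method of Xie, Giles and He converges at the rate set by the intrinsic dimension of the data. We take $N$ independent points on the unit sphere in $\mathbb R^d$, with a positive Lipschitz density which is even in each coordinate, such as the uniform density. A scrambled base 2 net with fixed quality parameter selects $n\le cN/\log N$ of them. We prove that the worst-case mean square selection error for Lipschitz integrands has exact order $n^{-2}\log n$ when $d=3$, and $n^{-1-2/d-1/(d(d-2))}$ when $d\ge4$. Hilbert curve sorting attains the intrinsic order $n^{-1-2/(d-1)}$ for every $d\ge4$, which is better by a power of $n$.

## 1 Introduction

Given a dataset $X_1,\dots,X_N\in\mathbb R^d$, the usual estimate of $\mathbb E[f(X)]$ is

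$$\hat\mu_N=\frac1N\sum_{j=1}^N f(X_j).$$

When $f$ is expensive, one would like to average over only $n\ll N$ of the points. Xie, Giles and He [14] give two QMC (quasi-Monte Carlo) methods for choosing them. The estimate $\hat\mu_n^{\rm I}$ sorts the data by recursive bisection and reads them with a scrambled $d$-dimensional net. The estimate $\hat\mu_n^{\rm II}$ sorts them along a Hilbert curve. We measure the selection errors by

$$e_n^{\rm I}=\sup_f\mathbb E[(\hat\mu_n^{\rm I}-\hat\mu_N)^2],\qquad e_n^{\rm II}=\sup_f\mathbb E[(\hat\mu_n^{\rm II}-\hat\mu_N)^2],$$

where $f$ ranges over functions with Lipschitz constant at most 1, and the expectation covers both the data and the randomization.

For densities bounded below on a box, [14] proves $e_n^{\rm I}=O(n^{-3})$ when $d=1$, and $e_n^{\rm II}=O(n^{-1-2/d})$. Neither result covers one of the test distributions of [14], the uniform distribution on the sphere in $\mathbb R^3$. There the two methods performed well, and about equally.

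This raises a question: which dimension does recursive bisection see on a sphere? The ambient dimension suggests the order $n^{-1-2/d}$, and the dimension of the sphere suggests $n^{-1-2/(d-1)}$. Neither is correct. For independent uniform data, nets with fixed quality parameter, and $n\le cN/\log N$, we obtain the following orders.

| | $d=3$ | $d\ge4$ |
|---|---|---|
| Bisection | $\Theta(n^{-2}\log n)$ | $\Theta\big(n^{-1-\frac2d-\frac1{d(d-2)}}\big)$ |
| Hilbert curve | $O(n^{-2}\log n)$ | $\Theta\big(n^{-1-\frac2{d-1}}\big)$ |

Thus the experiment in [14] lies exactly at the critical dimension. Informally, near the equator $x_1=0$ the sphere resembles a cylinder, so cuts in the other coordinates do not shorten a cell in the direction $x_1$. Cells of length $n^{-1/d}$ survive in a band of width $n^{-1/(d(d-2))}$, and for $d\ge4$ they dominate the error. Long cells alone do not give a lower bound, since a net also stratifies boxes of many other shapes. We show that these cells carry an interaction among all $d$ inputs which the net cannot remove.

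The bisection tree is Bentley's k-d tree [3] with cyclic median cuts, and such sorts are compared empirically with the Hilbert sort in [8]. Dasgupta and Freund [6] give sets of low dimension on which k-d trees shrink cells slowly; see also [13]. Vempala [12] shows that a randomly oriented variant adapts to the intrinsic dimension. These works bound the number of levels needed to halve a diameter, and do not give exact exponents on the sphere. Bazzani and Dasgupta [2] bound the mean diameter of $n$ cells by $O(n^{-1/d})$ for absolutely continuous distributions on a cube, and describe the case of low intrinsic dimension as open. We know of no earlier sharp rate for this tree on the sphere.

Section 2 analyses recursive bisection, and Section 3 treats the Hilbert curve. Section 4 concludes, and two auxiliary proofs are in the Appendix.

## 2 QMC Sampling on the Sphere

Let $d\ge3$ and let $\mathbb S$ be the unit sphere in $\mathbb R^d$. The data are $N=2^M$ iid samples from a distribution $P$ on $\mathbb S$. Its density $\rho$ with respect to surface measure is positive, Lipschitz, and even in each coordinate. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$, $\rho$ and the quality parameter $t$ of the net. We put

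$$\gamma=\frac1{d(d-2)}.$$

### 2.1 Bisection and the Mapping of QMC Points

The cell of depth 0 is $\mathbb R^d$. A cell of depth $s$ is a box containing $N2^{-s}$ data points, and it is cut at the sample median of coordinate $1+(s\bmod d)$. Ties have probability zero. The address of a cell is the binary string recording the successive choices of half.

Interleave the binary digits of the coordinates of $u\in[0,1)^d$. The first $M$ digits form the address of a data point $\tau(u)$. A cell $Q$ of depth $s$ then corresponds to a dyadic box of volume $2^{-s}$. The mean of $f\circ\tau$ on this box equals the mean $f_Q$ of $f$ over the data in $Q$. The estimate of [14] is

$$\hat\mu_n^{\rm I}=\frac1n\sum_{a=1}^n f(\tau(U_a)),\qquad n=2^m,$$

where the $U_a$ are a nested uniform scramble of a $(t,m,d)$-net in base 2, independent of the data. Given the data, it is unbiased for $\hat\mu_N$.

We use two results of Owen. For $g\in L^2$, let $V(g)$ be the variance of $n^{-1}\sum_a g(U_a)$. By [10],

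$$V(g)\le 2^t3^d\,\|g\|_2^2/n. \tag{1}$$

For $k\in\mathbb N_0^d$, let $\sigma_k^2$ be the squared norm of the projection of $g$ on the products of $d$ Haar functions whose supports have lengths $2^{-k_1},\dots,2^{-k_d}$. The variance formula of [9] is a sum of nonnegative terms. Keeping those which involve all $d$ variables gives

$$V(g)\ge\frac1n\sum_k\Gamma_k\sigma_k^2,\qquad \Gamma_k=\frac1n\sum_{a,a'}\prod_{i=1}^d\big(\mathbf 1\{M_i>k_i\}-\mathbf 1\{M_i=k_i\}\big)\ge0. \tag{2}$$

Here $M_i=M_i(a,a')$ is the number of leading digits shared by the $i$th coordinates of net points $a$ and $a'$.

### 2.2 The Shape of the Cells

A *patch* is a set $K$ of positive measure obtained by intersecting $\mathbb S_+=\mathbb S\cap[0,1]^d$ with a closed box. Let $[\alpha_i,\beta_i]$ be the range of $x_i$ on $K$. In the variables $y_i=x_i^2$, the patch is the convex polytope

$$\Big\{y:\ \sum_i y_i=1,\ a_i\le y_i\le b_i\Big\},\qquad a_i=\alpha_i^2,\quad b_i=\beta_i^2 .$$

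Define

$$h_i=\beta_i-\alpha_i,\qquad w_i=b_i-a_i,\qquad r=\max_i w_i,\qquad v_i=w_i/r.$$

For a patch $K'\subset K$, whose quantities we mark with primes, direct calculation gives

$$\beta_ih_i\le w_i\le2\beta_ih_i,\qquad w_i'/w_i\ge(h_i'/h_i)^2. \tag{3}$$

Since all the endpoints are attained,

$$1-\sum_i a_i\ge r,\qquad \sum_i b_i-1\ge r. \tag{4}$$

Adding these shows that for each $i$ some $l\ne i$ has $w_l\ge r/d$.

A cut in another coordinate *trims* coordinate $i$ if it shortens the range of $x_i$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $K'\subset K$ be patches.*

*(a) $P(K)\asymp r^{-1}\prod_i h_i$.*

*(b) $P(K')/P(K)\lesssim(h_i'/h_i)^{1/2}$ for each $i$.*

*(c) The law of $x_i$ given $K$ is within total variation distance $O(v_i^{1/8}+\max_l h_l)$ of the uniform law on $[\alpha_i,\beta_i]$.*

*(d) Suppose $K'$ arises from $K$ by one cut which trims coordinate $i$. Then $w_i'=r'$. Moreover, $K'$ contains either the point with $y_i=b_i'$ and $y_l=a_l'$ for all $l\ne i$, or the point with $y_i=a_i'$ and $y_l=b_l'$ for all $l\neq i$.*

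A *chain* is a sequence of patches $K_d\supset K_{d+1}\supset\dots\supset K_s$ in which $K_{l+1}$ arises from $K_l$ by a cut in coordinate $1+(l\bmod d)$, and

$$\sum_l|2^lP(K_l)-1|\le1/4. \tag{5}$$

We write $h_i(l)$, $r(l)$ and so on for the quantities of $K_l$, and set $\theta_i(l)=2^{l/d}h_i(l)$.

Both sides of each cut carry a fraction of the mass which is bounded below. Lemma 1(b) and (3) therefore show that one step changes each $h_i$ and $w_i$ by a bounded factor, and that $\max_i h_i(l)$ decays geometrically. They also show that all widths of $K_d$ are of order 1. Furthermore,

$$\Big|\log\frac{\theta_i(s)}{\theta_i(l)}\Big|\lesssim1+\sum_{p=l}^{s-1}v_i(p)^{1/8}. \tag{6}$$

Indeed, at a cut in coordinate $i$, Lemma 1(c) compares the ratio of lengths with the ratio of masses. The errors due to $\max_l h_l$ and to (5) have a bounded sum. At any other cut, $h_i$ changes only by trimming, and then $v_i\gtrsim1$ by Lemma 1(d).

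Put $\lambda=2/(2d-1)$, and fix $\kappa>0$ such that

$$\frac1d+\kappa<\lambda<\frac1{d-1}-d\kappa .$$

By (6), there is a constant $\varepsilon\in(0,1/d)$ such that

$$\theta_i(s)\gtrsim2^{-\kappa(s-l)}\theta_i(l)\quad\text{if }v_i(p)\le\varepsilon\text{ for }l<p\le s. \tag{7}$$

**Lemma 2.** *In any chain, for $d\le l\le s$ and every $i$,*

$$r(s)\lesssim2^{-\lambda(s-l)}r(l),\qquad h_i(s)\gtrsim r(s),\qquad \beta_i(s)\gtrsim2^{-s/2}.$$

*Proof.* Call a nonempty set $I$ of coordinates *dominant* if $w_j\le\varepsilon w_i$ for all $i\in I$ and $j\notin I$. Such a set contains a widest coordinate, and $|I|\ge2$ by (4).

Suppose $I$ is dominant at all depths from $l$ to $s$. Applying (7) to the coordinates outside $I$, and using Lemma 1(a), we get

$$\frac{\prod_{i\in I}h_i(s)}{r(s)}\lesssim2^{-(|I|/d-d\kappa)(s-l)}\,\frac{\prod_{i\in I}h_i(l)}{r(l)}.$$

The $\beta_i$ do not increase, so by (3) the same holds with $w_i$ in place of $h_i$. Taking the root of order $|I|-1$ gives

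$$\min_{i\in I}w_i(s)\lesssim2^{-(1/(d-1)-d\kappa)(s-l)}r(l).$$

Lemma 6 in the Appendix now gives the first claim.

Next let $l\le s$ be the last depth with $v_i(l)>\varepsilon$, or $l=d$ if there is none. In both cases $h_i(l)\gtrsim w_i(l)\gtrsim r(l)$. By (7) and the first claim,

$$h_i(s)\gtrsim2^{-\lambda(s-l)}h_i(l)\gtrsim r(s).$$

For the last claim, note that every $h_j\le\sqrt r$. Some coordinate has $\beta_j\ge d^{-1/2}$ and hence $h_j\lesssim r$. Lemma 1(a) gives $2^{-l}\lesssim r(l)^{(d-1)/2}\le r(l)$, so $\beta_i(l)\ge w_i(l)^{1/2}\gtrsim2^{-l/2}$. Since $\lambda<1/2$,

$$\beta_i(s)\ge\alpha_i(l)+h_i(s)\gtrsim2^{-\lambda(s-l)}\beta_i(l)\gtrsim2^{-s/2}.\qquad\square$$

We now return to the dataset. The first $d$ digits of the address of a cell $Q$ specify an orthant. Reflect the coordinates so that this is the positive orthant, and let $K(Q)$ be the intersection of the closure of the reflected cell with $\mathbb S_+$.

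**Lemma 3.** *There is $c_0>0$ such that, with probability at least $1-N^{-3}$, the following holds for all cells $Q$ of depth $s\ge d$ with $2^s\le c_0N/\log N$. The sets $K(\cdot)$ of $Q$ and its ancestors of depth at least $d$ form a chain. Every $x\in Q\cap\mathbb S$ satisfies $(|x_1|,\dots,|x_d|)\in K(Q)$, and*

$$\operatorname{diam}(Q\cap\mathbb S)\lesssim\max_ih_i+2^{-s/2}.$$

*Proof.* Let $P_N$ be the empirical measure. Boxes have VC dimension $2d$. By the relative deviation inequalities [4, Theorem 5.1], with the stated probability every box $B$ satisfies

$$|P_N(B)-P(B)|\le\zeta\min\{P_N(B),P(B)\}^{1/2}+\zeta^2,\qquad \zeta^2=C\,\frac{\log N}N. \tag{8}$$

Hence $|2^sP(Q)-1|\lesssim\zeta2^{s/2}$.

All orthants have equal mass, and in each of them the slab $|x_i|\le z$ has mass of order $z$ for $z\le1$. Induction over the first $d$ depths therefore places those cuts within some $\zeta'=O(\zeta)$ of zero.

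Work in the reflected coordinates, and suppose that $K(Q)$ is a patch with all $\beta_i\ge2\zeta'$. A negative coordinate of a point of $Q$ is at least $-\zeta'$, so taking absolute values maps $Q\cap\mathbb S$ into $K(Q)$ and moves points by $O(\zeta)$. By symmetry and Lemma 1(b),

$$P(Q\setminus\mathbb S_+)\lesssim\sum_iP\big(K(Q)\cap\{x_i\le\zeta'\}\big)\lesssim P(K(Q))\sum_i(\zeta'/\beta_i)^{1/2}. \tag{9}$$

Here we used that $h_i\ge\beta_i/2$ whenever the $i$th set is nonempty.

We claim that $|2^sP(K(Q))-1|\le C_1(\zeta^22^s)^{1/4}$. This holds at depth $d$ by the location of the first cuts. Suppose it holds up to depth $s$. If $c_0$ is small enough in terms of $C_1$, then (5) holds, and Lemma 2 gives $\beta_i\gtrsim2^{-s/2}$ and so $\beta_i\ge2\zeta'$. Thus (9) is $O(2^{-s}(\zeta^22^s)^{1/4})$, with a constant independent of $C_1$. This also bounds the mass of either child outside $\mathbb S_+$, which proves the claim at depth $s+1$ for suitable $C_1$. All three assertions follow. $\square$

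For a depth $s$, define

$$\delta_0=2^{-\gamma s},\qquad H(\delta)=(2^{-s}\delta^{2-d})^{1/(d-1)}=2^{-s/d}(\delta_0/\delta)^{(d-2)/(d-1)}.$$

Lemmas 1(a) and 2 give $2^{-s}\gtrsim h_ir^{d-2}\ge h_i^{d-1}\beta_i^{d-2}$, that is,

$$h_i\lesssim H(\beta_i). \tag{10}$$

We next find cells which attain this bound. Let $s$ be large. For $d\ge4$, call only $\delta=\delta_0$ *admissible*. For $d=3$, the admissible values are the powers of two in $[2^{-s/6},1/4]$. In both cases $H(\delta)\le2^{-s/d}=o(\delta)$ uniformly, and the band

$$B_\delta=\{x\in\mathbb S:\ \delta\le|x_1|\le2\delta,\ \ |x_i|\ge1/(2\sqrt d)\text{ for }i\ge2\}$$

has mass of order $\delta$.

**Lemma 4.** *If the last patch $K_s$ of a chain meets $B_\delta$ for an admissible $\delta$, then $w_i(s)\asymp r(s)$ for all $i$, and $h_1(s)\asymp H(\delta)$.*

*Proof.* For $i\ge2$ we have $\beta_i\gtrsim1$ along the whole chain, so $h_i\asymp w_i\asymp r$ by Lemma 2. Thus $h_1(l)r(l)^{d-2}\asymp2^{-l}$, and

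$$v_1(l)\asymp\beta_1(l)\,\theta_1(l)^{(d-1)/(d-2)}\,2^{\gamma l},\qquad \delta\le\beta_1(l)\le2\delta+2^{-l/d}\theta_1(l). \tag{11}$$

We show that $v_1(s)\gtrsim1$.

Suppose $d\ge4$, so that $\gamma<1/d$. Let $l$ be the last depth with $\theta_1(l)\ge\theta_1(d)$. For $l<p\le s$, (11) gives

$$v_1(p)\lesssim2^{-\gamma(s-p)}+2^{-(1/d-\gamma)p}.$$

The sum in (6) is therefore bounded. Hence $\theta_1(s)\gtrsim1$, and $v_1(s)\gtrsim\delta2^{\gamma s}=1$.

Suppose $d=3$, so that $\gamma=1/3$ and $\kappa<1/12$. Since $v_1\le1$ and $\beta_1\ge h_1$, (11) gives $\theta_1\lesssim1$ at every depth. Let $l$ be the last depth with $v_1(l)>\varepsilon$, or $l=d$ if there is none. By (7) and (11),

$$v_1(s)\gtrsim\frac{\delta}{\beta_1(l)}\,2^{(1/3-2\kappa)(s-l)}\gtrsim\min\{1,\delta2^{l/3}\}\,2^{(s-l)/6}\ge1.$$

In both cases $r\asymp\beta_1h_1$ at depth $s$, so $h_1\asymp H(\beta_1)\le H(\delta)=o(\delta)$. Thus $\beta_1\asymp\delta$, which completes the proof. $\square$

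The next lemma shows that, inside such a cell, the first coordinate of the selected point depends on all $d$ inputs jointly.

**Lemma 5.** *There is an integer constant $L$ with the following property. Assume the event of Lemma 3, with $2^{s+dL}\le c_0N/\log N$. Let $Q$ be a cell of depth $s$ which meets $B_\delta$ for an admissible $\delta$. Then there are a descendant $W$ of depth $s+dL$ and address positions*

$$s<p_1<\dots<p_d\le s+dL,$$

*where $p_i$ records a cut in coordinate $i$, such that the following holds. For nonempty $A\subset\{1,\dots,d\}$, let $W^A$ be the cell obtained by flipping the digits $p_i$, $i\in A$, in the address of $W$. Then the values of $|x_1|$ on $W\cap\mathbb S$ and on $W^A\cap\mathbb S$ are separated by a gap $\gtrsim H(\delta)$.*

*Proof.* We identify cells with their patches, and let $r$ refer to $Q$. By Lemma 4, any descendant a bounded number of steps below $Q$ has all its widths $w_i$ of order $r$. We construct $Q=W_0\supset W_1\supset\dots\supset W_d$, each a bounded number of steps below the previous one.

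Given $W_{i-1}$, we first find a cut in coordinate $i$ and a point $z$ in one of its children, such that $y_1$ differs from $y_1(z)$ by at least $cr$ throughout the other child. For $i=1$, take the next cut in coordinate 1, and let $z$ maximize $y_1$ on the patch being cut.

Let $i\ge2$. Suppose that coordinate 1 is never trimmed in the $dk$ steps below $W_{i-1}$. Taking the child with larger $w_1$ at each cut in coordinate 1, we reach a patch with $w_1\gtrsim2^{-k}r$. Lemma 2 gives $w_1\lesssim2^{-\lambda dk}r$, and $\lambda d>1$, so $k$ is bounded.

Some descendant at bounded depth is therefore trimmed, and contains a point $z$ as in Lemma 1(d). Say $y(z)=(b_1,a_2,\dots,a_d)$; the other case is symmetric. Follow $z$ to the next cut in coordinate $i$, at $y_i=a_i+\Delta$. Then $\Delta\gtrsim r$, because $\Delta$ is a width of the child containing $z$. On the other child, $\sum_l y_l=1$ forces $y_1\le y_1(z)-\Delta$, as required.

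Let $p_i$ be the position of the cut just found. Follow $z$ further until the range of $y_1$ is shorter than half the gap, and call this cell $W_i$. By Lemma 2 this takes a bounded number of steps. Finally, choose $L$ large enough, and let $W$ be any descendant of $W_d$ of depth $s+dL$.

If $i=\min A$, then $W\subset W_i$, while $W^A$ lies in the other child of the cut $p_i$. Their values of $y_1$ differ by $\gtrsim r$. By Lemmas 3 and 4, their values of $|x_1|$ differ by $\gtrsim r/\beta_1\ge h_1\asymp H(\delta)$. $\square$

### 2.3 Error Analysis

**Theorem 1.** *Suppose that the $X_j$ are iid on $\mathbb S$ with a positive Lipschitz density $\rho$ which is even in each coordinate. There are $c,n_0>0$, depending only on $d,\rho,t$, such that for every nested uniformly scrambled $(t,m,d)$-net in base 2 with $n_0\le n=2^m\le cN/\log N$,*

$$e_n^{\rm I}\asymp\begin{cases}n^{-2}\log n,& d=3,\\[2pt] n^{-1-\frac2d-\frac1{d(d-2)}},& d\ge4.\end{cases} \tag{12}$$

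*Proof.* We condition on a dataset in the event of Lemma 3. Its complement contributes $O(N^{-3})$ to the error, which is negligible.

*Upper bound.* Let $s=m-t$. The net integrates exactly any function which is constant on the dyadic boxes of depth $s$. Subtracting the cell means from $f\circ\tau$ and applying (1) gives

$$V(f\circ\tau)\lesssim\frac1n\Big(2^{-s}+\sum_{i=1}^d2^{-s}\sum_Qh_i(Q)^2\Big). \tag{13}$$

Fix $i$, and consider the cells with $\beta_i\in(\delta,2\delta]$. Before reflection, their patches lie in the slab $|x_i|\le2\delta$ and overlap only in null sets. Hence there are $O(\delta2^s)$ of them.

We also use the classical counting property of k-d trees. A hyperplane $x_i=z$ meets the interiors of $O(2^{s-s/d})$ cells, because it enters only one child at each cut in coordinate $i$. Integrating over $|z|\le2\delta$ shows that our cells satisfy $\sum_Q h_i(Q)\lesssim\delta2^{s-s/d}$.

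By these two bounds and (10), they contribute to $2^{-s}\sum_Qh_i(Q)^2$ at most a constant times

$$\delta H(\delta)\min\{H(\delta),2^{-s/d}\}=2^{-2s/d}\delta_0\min\Big\{(\delta_0/\delta)^{\frac{d-3}{d-1}},\ (\delta/\delta_0)^{\frac1{d-1}}\Big\}.$$

Sum over the powers of two $\delta\le1$. The last minimum has sum $O(1)$ when $d\ge4$, and $O(s)$ when $d=3$. Since $2/d+\gamma\le1$, with equality at $d=3$, (13) gives the upper bound.

*Lower bound.* We first find levels at which the coefficients in (2) are bounded below. If every $k_i\ge m/d$, a pair $(a,a')$ contributes to $\Gamma_k$ only if it shares $\lceil m/d\rceil$ digits in each coordinate. By the net property there are at most $2^tn$ such ordered pairs. The $n$ diagonal pairs each contribute 1. A pair contributes $-1$ only if $M_i=k_i$ for some $i$.

Call an integer $l$ bad if, for some $i$, more than $n/(2d)$ of these pairs have $M_i=l$. There are at most $2^{t+1}d^2$ bad integers. Hence there is an integer $j$ with $m/d\le j\le m/d+O(1)$ such that none of $j,\dots,j+L-1$ is bad. Then

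$$\Gamma_k\ge\tfrac12\qquad\text{for }k\in\{j,\dots,j+L-1\}^d. \tag{14}$$

Put $s=dj$, so that $2^s\asymp n$. For small $c$ and large $n_0$, Lemma 5 applies. For each cell $Q$ of depth $s$ which meets an admissible band, fix $W=W^\emptyset$ and the $W^A$ from that lemma, and define

$$D_Q(f)=\sum_{A\subset\{1,\dots,d\}}(-1)^{|A|}f_{W^A}.$$

The dyadic box of $W$ is a product of intervals $I_i$ of length $2^{-j-L}$. Flipping $p_i$ replaces $I_i$ by another interval $I_i'$ within the same dyadic interval of length $2^{-j}$. Therefore

$$\psi_Q(u)=\prod_{i=1}^d\big(\mathbf 1_{I_i}(u_i)-\mathbf 1_{I_i'}(u_i)\big)$$

lies in the span of the Haar functions covered by (14). These functions have disjoint supports, with $\|\psi_Q\|_2^2=2^{d-s-dL}$ and $\langle f\circ\tau,\psi_Q\rangle=2^{-s-dL}D_Q(f)$. By (2) and Bessel's inequality,

$$V(f\circ\tau)\gtrsim n^{-1}2^{-s}\sum_QD_Q(f)^2. \tag{15}$$

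Following Bakhvalov [1], we use bumps with random signs. For each admissible $\delta$, let $\ell_\delta=c_2H(\delta)$, with $c_2$ so small that $2\ell_\delta$ is less than the gap in Lemma 5. Consider the functions

$$\varphi_{\delta,z}(x)=\big(\ell_\delta-\big||x_1|-z\big|\big)_+,\qquad z\in\ell_\delta\mathbb Z\cap[\delta/4,4\delta].$$

They do not depend on the data, and their supports have bounded overlap. Hence $f=\sum\pm\varphi_{\delta,z}$ has a bounded Lipschitz constant for every choice of signs.

Let $Q$ meet $B_\delta$. On $Q\cap\mathbb S$ we have $\sum_z\varphi_{\delta,z}=\ell_\delta$, and by Lemma 4 only $O(1)$ terms of this sum are not identically zero there. One of them therefore has mean $\gtrsim H(\delta)$ over the data in $W$. By Lemma 5 it vanishes on every other $W^A\cap\mathbb S$, so $D_Q(\varphi_{\delta,z})\gtrsim H(\delta)$.

Each cell has mass $O(2^{-s})$, so $\gtrsim\delta2^s$ cells meet $B_\delta$. Averaging (15) over independent uniform signs gives

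$$\mathbb E_{\pm}V(f\circ\tau)\gtrsim n^{-1}2^{-s}\sum_Q\sum_{\delta,z}D_Q(\varphi_{\delta,z})^2\gtrsim\frac1n\sum_{\delta\text{ admissible}}\delta H(\delta)^2.$$

For $d\ge4$ the last sum is $2^{-(\gamma+2/d)s}$. For $d=3$ it has $\asymp s$ terms, each equal to $2^{-s}$. Take the expectation over the data, fix a choice of signs which attains at least the average, and divide $f$ by a constant. This proves the lower bound. $\square$

To make the worst-case selection error comparable with the sampling error $1/N$ of the dataset, the required number of points is therefore

$$n^*\asymp\begin{cases}(N\log N)^{1/2},&d=3,\\ N^{d(d-2)/(d^2-3)},&d\ge4.\end{cases}$$

## 3 Comparison with the Hilbert Space-filling Curve

Map the data into $[0,1]^d$ by $x_i\mapsto(x_i+1)/2$, sort them along the Hilbert curve, and divide them into $n$ consecutive blocks of equal size. The estimate $\hat\mu_n^{\rm II}$ of [14] draws one point uniformly and independently from each block; see [7] for the corresponding method on the cube. The upper bound below uses a count by scales, of the kind applied to space-filling curve tours in [11].

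**Theorem 2.** *For data as in Theorem 1 and $2\le n=2^m\le cN/\log N$, with $c$ sufficiently small, we have $e_n^{\rm II}\lesssim n^{-2}\log n$ if $d=3$, and*

$$e_n^{\rm II}\asymp n^{-1-2/(d-1)}\qquad\text{if }d\ge4. \tag{16}$$

*Proof.* Almost surely no data point lies on the boundary of a dyadic cube, so the points in each such cube are consecutive. The sphere meets $O(2^{j(d-1)})$ cubes of side $2^{-j}$. Hence only $O(2^{j(d-1)})$ blocks fail to lie in a single cube of that size. Given the data, the mean square error is at most

$$\frac1{n^2}\sum_{\text{blocks}}\operatorname{diam}^2\lesssim\frac1{n^2}\sum_{j\ge1}4^{-j}\min\{n,2^{j(d-1)}\}.$$

This gives both upper bounds.

Let $\ell=c_3n^{-1/(d-1)}$ with $c_3$ small. On the event (8), each cube of side $2\ell$ has empirical mass at most $1/(2n)$. So at least half of each block is at distance $\ell$ or more from the block's mean. The mean square errors for the $d$ integrands $f(x)=x_i$ then add up to at least $\ell^2/(2n)$, which gives the lower bound. $\square$

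Under the assumptions of Theorem 1, it follows that for $d\ge4$

$$e_n^{\rm I}/e_n^{\rm II}\asymp n^{\frac{d-3}{d(d-1)(d-2)}}.$$

For example, when $d=4$ the two errors have orders $n^{-13/8}$ and $n^{-5/3}$, and the required sample sizes have orders $N^{8/13}$ and $N^{3/5}$.

## 4 Conclusions

For independent uniform data on a sphere and $n\le cN/\log N$, recursive bisection with a scrambled net improves on the ambient rate for Lipschitz integrands but does not reach the intrinsic rate. The loss is a logarithm in $\mathbb R^3$ and a power of $n$ in every higher dimension, where the Hilbert method has no such loss. Since the distribution is rotation invariant, no fixed rotation of the axes changes this.

The lower bound in Theorem 1 is a worst-case statement, and its integrand depends on $n$, $N$ and the net. We have not determined the rate for a fixed smooth integrand, or whether the logarithm in Theorem 2 is needed. Dependent data, and densities without the coordinate symmetries, also remain open.

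## Appendix

*Proof of Lemma 1.* In the variables $y$, surface measure on $\mathbb S_+$ has density proportional to $\prod_i y_i^{-1/2}$.

(a) Let $w_e=r$, and take a point of $K$ with $y_e$ at the midpoint of its range. Each other $y_i$ can move within its range by up to $w_i/(2d)$ while $y_e$ stays in its range. Thus $P(K)\gtrsim r^{-1}\prod_i(w_i/\beta_i)\ge r^{-1}\prod_i h_i$.

Conversely, by (4), at each point of $K$ some coordinate $e$ has $y_e-a_e\ge r/d$. For this coordinate,

$$w_e\ge r/d,\qquad y_e/b_e\ge(y_e-a_e)/w_e\ge1/d. \tag{17}$$

Hence $1/x_e\lesssim1/\beta_e\lesssim h_e/r$. Surface measure equals $x_e^{-1}\prod_{i\ne e}dx_i$, and summing over $e$ gives the upper bound.

(b) Put $\xi_l=h_l'/h_l\le1$. By (a), $P(K')/P(K)\asymp(r/r')\prod_l\xi_l$. Apply (17) for $K$ at a point of $K'$. It gives $\beta_e'\gtrsim\beta_e$ and so $r'\gtrsim\xi_er$. If $e\ne i$, the ratio of masses is $O(\xi_i)$.

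If $e=i$, choose $l\ne i$ with $w_l\ge r/d$. Then $r'\gtrsim\xi_l^2r$ by (3). The geometric mean of the two bounds is $r'\gtrsim\xi_i^{1/2}\xi_lr$, and the ratio of masses is $O(\xi_i^{1/2})$.

(c) Replacing $\rho$ by a constant changes the conditional law by $O(\max_l h_l)$. We may thus take $\rho$ constant, and assume that $v=v_i$ is small. The conditional density $G(x)$ of $x_i$ is then proportional to the integral of $\prod_{l\ne i}y_l^{-1/2}$ over the slice

$$\Big\{(y_l)_{l\ne i}:\ a_l\le y_l\le b_l,\ \sum_{l\ne i}y_l=1-x^2\Big\}.$$

By (4), both $\sum_{l\ne i}(y_l-a_l)$ and $\sum_{l\ne i}(b_l-y_l)$ are at least $r-w_i$ on every slice. For $x,x'\in[\alpha_i,\beta_i]$, a homothety with centre $(a_l)$ or $(b_l)$ and ratio in $[1-2v,1]$ therefore maps the slice at $x$ into the slice at $x'$. It moves each $y_l$ by at most $2vw_l$.

Let $E$ be the part of $K$ where $y_l-a_l\ge\sqrt v\,w_l$ for all $l\ne i$, and let $G_E$ be its contribution to $G$. By (3) and (b), $P(E\mid K)\ge1-O(v^{1/8})$. On $E$ the homothety multiplies each $y_l$ by at most $1+2\sqrt v$, so

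$$G(x')\ge(1-O(\sqrt v))\,G_E(x).$$

Averaging over $x$ gives $G(x')\ge(1-O(v^{1/8}))/h_i$ for all $x'$, which proves (c).

(d) The range of $y_i$ on $K'$ is

$$[a_i,b_i]\cap\Big[1-\sum_{l\ne i}b_l',\ 1-\sum_{l\ne i}a_l'\Big].$$

If $b_i'<b_i$, then $b_i'=1-\sum_{l\ne i}a_l'$. This gives the stated point, and $w_i'=1-\sum_la_l'\ge r'$ by (4). The case $a_i'>a_i$ is symmetric. $\square$

The last lemma uses a fluid limit argument, a device borrowed from queueing theory [5].

**Lemma 6.** *Let $A>1$, $0<\varepsilon<1$ and $0<\lambda<\lambda_0$. Let $w_1,\dots,w_d$ be positive sequences on an interval of integers, with $w_i(l)/A\le w_i(l+1)\le w_i(l)$, and put $r=\max_i w_i$. Define dominant sets as in the proof of Lemma 2. Suppose that*

$$\min_{i\in I}w_i(s)\le A\,2^{-\lambda_0(s-l)}r(l)$$

*whenever $I$ is dominant at all times from $l$ to $s$. Then $r(s)\le C2^{-\lambda(s-l)}r(l)$ for all $l\le s$, where $C$ depends only on $d,A,\varepsilon,\lambda,\lambda_0$.*

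*Proof.* It suffices to find $T$, depending only on these parameters, for which $r(l+T)\le2^{-\lambda T}r(l)$ always holds. Suppose instead that there is a counterexample for every $T$. Define

$$F_i^T(x)=T^{-1}\log_2\frac{r(l)}{w_i(l+xT)},\qquad 0\le x\le1,$$

by linear interpolation between integer times. These functions are nonnegative and uniformly Lipschitz. Along a subsequence, each converges uniformly to a limit $F_i$, which is either Lipschitz or identically $+\infty$. The function $F=\min_iF_i$ is Lipschitz, with $F(0)=0$ and $F(1)\le\lambda$.

Take $x\in(0,1)$ at which $F$ and all finite $F_i$ are differentiable, and let $I=\{i:F_i(x)=F(x)\}$. Then $F_i'(x)=F'(x)$ for $i\in I$. For small $z>0$, the functions indexed by $I$ stay strictly below all the others on $[x,x+z]$. So $I$ is dominant on the corresponding interval of times when $T$ is large. Passing to the limit in the hypothesis gives

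$$\max_{i\in I}F_i(x+z)\ge F(x)+\lambda_0z.$$

Thus $F'\ge\lambda_0$ almost everywhere, which contradicts $F(1)\le\lambda$. $\square$
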